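\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Disjunctive and Normal Programs over Infinite Structures:\\ A Short Proof of Equal Expressiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang proved that, under the general stable model semantics, every disjunctive program is equivalent over infinite structures to a normal program with auxiliary symbols. This paper gives a short and self-contained proof of their theorem. The new translation checks minimality by deriving each true atom through case analysis. It consists of eight rule schemes, and its auxiliary symbols are predicates of arity at most two, only one of which is intensional. Its correctness follows from the definition of stable models, propositional compactness and one induction. The translation introduces no spurious model even over finite structures. This yields a short proof of a second theorem of the same authors: the two classes of programs are equally expressive over arbitrary structures exactly when they are so over finite ones.
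\end{abstract}

\section{Introduction}

The general stable model semantics~\cite{FLL:11} interprets logic programs in arbitrary first-order structures. A basic question about it is whether disjunction in rule heads adds expressive power when auxiliary symbols are available. The main theorem of Zhang and Zhang~\cite[Theorem 1]{ZZ:14} says that over infinite structures it does not: from any disjunctive program one can construct a normal program whose infinite stable models, with the auxiliary symbols forgotten, are those of the given program. The result also appears in an earlier preprint~\cite{ZZ:13a} and in a journal version~\cite{ZZ:17}. Theorem numbers and comparisons below refer to~\cite{ZZ:14}.

Their proof simulates a progression that generates positive ground clauses. Clauses are coded as lists, so the normal program has to define concatenation, membership, inclusion, equivalence and falsity for these lists. It then simulates the shifting of the generated clauses. The correctness argument uses the progression semantics of~\cite{ZZ:13b}, the shifting theorem for head-cycle-free programs~\cite{BD:94}, the splitting lemma of~\cite{FLLP:09}, and two simulation lemmas.

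The goal of this work is a proof that needs none of these tools. It rests on two observations. Firstly, a model is minimal exactly when each of its atoms is a logical consequence of the rules, once the atoms outside the model are forbidden. Such a consequence can be established by case analysis on rule heads, and the only operation this requires is adding one atom to a set of assumptions. Secondly, the coding of these sets need not be defined by the program. It can be guessed, subject only to constraints that make every derivation sound. A poor guess may fail to certify a stable model, but it cannot certify an unstable one.

Our contribution is twofold. Firstly, we prove the theorem in full, with a new translation in place of the original one. Programs may contain function symbols, equality, negation and constraints, and domains may have any infinite cardinality. The arity of auxiliary predicates drops from three to two, and no auxiliary individual constants are needed. Secondly, one direction of our equivalence holds over all structures, and we use this to shorten the proof of~\cite[Theorem 3]{ZZ:14}. The minimality test and the case analysis are both known from automated deduction~\cite{Niem:96,MB:88}; what we add is their use in this translation.

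\section{Preliminaries}

We keep the setting of~\cite{ZZ:14}. The domain of a structure $\A$ is written $A$. For a set $\tau$ of predicates, a {\em ground $\tau$-atom} is an expression $P(\bar a)$, where $P\in\tau$ and $\bar a$ is a tuple over $A$ of the right length. The set of ground $\tau$-atoms true in $\A$ is written $\Ins(\A,\tau)$.

We assume the axiom of choice, as the original proof does, and use two textbook facts. The first is that an infinite set has the same cardinality as the set of its finite sequences. The second is {\em compactness}: a propositional formula that follows from a set of propositional formulas follows from a finite subset of it.

\subsection{Logic Programs and Stable Models}

A {\em disjunctive program} $\Pi$ is a finite set of rules. The body of a rule is a conjunction of literals, and its head is a disjunction of atoms other than equalities. A rule with the empty head $\bot$ is a {\em constraint}. The program is {\em normal} if no head has more than one atom. Its vocabulary is $\upsilon(\Pi)$, and the predicates occurring in its heads are {\em intensional}. If $\tau$ is the set of these predicates, every rule can be written as
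\begin{equation}\label{eqn:rule}
\beta\wedge\vartheta_1\wedge\cdots\wedge\vartheta_m\rightarrow\zeta_1\vee\cdots\vee\zeta_n\qquad(m,n\ge0),
\end{equation}
where the $\vartheta_i$ and $\zeta_j$ are atoms with predicates in $\tau$, and $\beta$ collects the other body literals, including all the negated ones. We write $\A\models\Pi$ if $\A$ satisfies the conjunction $\varphi$ of the universal closures of the rules.

The {\em stable models} of $\Pi$ are the models of the second-order sentence
\[
\SM(\Pi)\;=\;\varphi\wedge\forall\tau^*(\tau^*<\tau\rightarrow\neg\varphi^*).
\]
Here $\tau^*$ has a predicate variable $P^*$ for each $P\in\tau$. The formula $\tau^*<\tau$ says that each $P^*$ is included in $P$ and that some inclusion is proper. The formula $\varphi^*$ results from $\varphi$ by starring the predicates of all $\vartheta_i$ and $\zeta_j$, leaving each $\beta$ unchanged.

The class $\DLP$ consists of the sentences $\exists\sigma\SM(\Pi)$, where $\sigma$ is any set of predicates of $\Pi$, intensional or not, called {\em auxiliary}. Requiring $\Pi$ to be normal gives $\NLP$. A subscript $n$ bounds the arities in $\sigma$ by $n$. For a class $\mathcal C$ of structures, $\simeq_{\mathcal C}$ means that every sentence on either side is equivalent over $\mathcal C$ to a sentence on the other. We write $\mathsf{FIN}$ and $\mathsf{INF}$ for the finite and the infinite structures, and omit $\mathcal C$ when it contains all structures.

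\subsection{Reducts}

For an atom $\vartheta$ and an assignment $\alpha$ in $\A$, let $\vartheta[\alpha]$ be the ground atom obtained by evaluating the terms of $\vartheta$. The {\em reduct} $\Pi^{\A}$ is the set of propositional rules
\[
\vartheta_1[\alpha]\wedge\cdots\wedge\vartheta_m[\alpha]\rightarrow\zeta_1[\alpha]\vee\cdots\vee\zeta_n[\alpha]
\]
for all rules (\ref{eqn:rule}) of $\Pi$ and all $\alpha$ that satisfy $\beta$ in $\A$. Its models are viewed as sets of ground $\tau$-atoms. The next proposition is the familiar restatement of the definition in these terms.

\begin{prop}\label{prop:reduct}
Let $\Pi$ be a disjunctive program with the set $\tau$ of intensional predicates, let $\A$ be a structure interpreting $\upsilon(\Pi)$, and let $M=\Ins(\A,\tau)$.
\begin{enumerate}
\item[(a)] $\A\models\Pi$ iff $M$ is a model of $\Pi^{\A}$, and $\A$ is a stable model of $\Pi$ iff $M$ is a minimal model of $\Pi^{\A}$.
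\item[(b)] Let $\Pi$ be normal, and let $D$ be the set of its rules with nonempty heads. Then $\A$ is a stable model of $\Pi$ iff $\A$ satisfies the constraints of $\Pi$ and $M$ is the least model of $D^{\A}$.
\end{enumerate}
\end{prop}

\begin{proof}
A value of $\tau^*$ amounts to a set $N$ of ground $\tau$-atoms. It satisfies $\tau^*<\tau$ iff $N\subsetneq M$, and it satisfies $\varphi^*$ iff $N$ is a model of $\Pi^{\A}$. For $N=M$, the formula $\varphi^*$ says the same as $\varphi$. This gives (a). For (b), note that the intersection of all models of $D^{\A}$ is again a model, and that a constraint of $\Pi^{\A}$ that holds in $M$ holds in every subset of $M$. Now apply (a).
\end{proof}

\section{Infinite Structures}

This section presents the translation and proves it correct. Fix a disjunctive program $\Pi$ with the set $\tau$ of intensional predicates. Let $\Pi^+$ be $\Pi$ together with the constraint
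\[
\neg P(\bar z)\wedge P(\bar z)\rightarrow\bot
\]
for each $P\in\tau$, where $\bar z$ is a tuple of distinct variables. These constraints are tautologies, but their reducts forbid all the atoms that are false in the given structure.

The main idea is to derive statements of the form ``under the assumptions $S$, the atom $p$ follows from the reduct of $\Pi^+$''. Two kinds of step suffice. If $p$ is in $S$, then $p$ follows under $S$. If a rule of the reduct has its body in $S$, and $p$ follows whichever atom of its head is added to $S$, then $p$ follows under $S$.

To express this, we let domain elements stand for ground atoms and for sets of assumptions. The {\em coding predicates} are new unary predicates $\pr{empty}$ and $\pr{is}_P$ for $P\in\tau$, and new binary predicates $\pr{in}$, $\pr{rest}$, $\pr{last}$ and $\pr{arg}_1,\dots,\pr{arg}_k$, where $k$ is the largest arity in $\tau$ (zero if $\tau$ is empty). We use two abbreviations, in which $e_1,\dots,e_l$ are terms:
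\begin{align*}
\pr{name}(u,P(e_1,\dots,e_l))&\;=\;\pr{is}_P(u)\wedge\pr{arg}_1(u,e_1)\wedge\cdots\wedge\pr{arg}_l(u,e_l),\\
\pr{add}(s,u,t)&\;=\;\pr{rest}(t,s)\wedge\pr{last}(t,u).
\end{align*}
One more binary predicate is needed: $\pr{der}(s,w)$ is read as ``the atom named by $w$ is derivable under the assumptions $s$''. The translation has three parts.

\smallskip
1. The program $\Pi_1$ consists of the following constraints, for all distinct $P,Q\in\tau$ and all $1\le i\le k$:
\begin{align}
\pr{is}_P(u)\wedge\pr{is}_Q(u)&\rightarrow\bot\label{eqn:is}\\
\pr{arg}_i(u,y)\wedge\pr{arg}_i(u,z)\wedge\neg y=z&\rightarrow\bot\label{eqn:arg}\\
\pr{empty}(s)\wedge\pr{in}(u,s)&\rightarrow\bot\label{eqn:empty}\\
\pr{add}(s,u,t)\wedge\pr{in}(v,t)\wedge\neg\pr{in}(v,s)\wedge\neg v=u&\rightarrow\bot\label{eqn:add}
\end{align}
Thus an element names at most one ground atom, an empty set has no members, and adding $u$ to a set brings in nothing other than $u$. No name or set is required to exist.

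\smallskip
2. The program $\Pi_2$ has, for each rule (\ref{eqn:rule}) of $\Pi$, the constraint
\begin{equation}\label{eqn:model}
\beta\wedge\vartheta_1\wedge\cdots\wedge\vartheta_m\wedge\neg\zeta_1\wedge\cdots\wedge\neg\zeta_n\rightarrow\bot.
\end{equation}
So $\A\models\Pi_2$ iff $\A\models\Pi$.

\smallskip
3. The program $\Pi_3$ consists of the rule
\begin{equation}\label{eqn:hyp}
\pr{in}(u,s)\rightarrow\pr{der}(s,u),
\end{equation}
the rule
\begin{equation}\label{eqn:case}
\left[\begin{aligned}
\beta&\wedge\bigwedge_{i=1}^m\big(\pr{name}(u_i,\vartheta_i)\wedge\pr{in}(u_i,s)\big)\\
&\wedge\bigwedge_{j=1}^n\big(\pr{name}(v_j,\zeta_j)\wedge\pr{add}(s,v_j,t_j)\wedge\pr{der}(t_j,w)\big)
\end{aligned}\right]\rightarrow\pr{der}(s,w)
\end{equation}
for each rule (\ref{eqn:rule}) of $\Pi^+$, where $s,w,u_i,v_j,t_j$ are distinct new variables, and the rule
\begin{equation}\label{eqn:out}
\pr{empty}(s)\wedge\pr{name}(u,P(\bar z))\wedge\pr{der}(s,u)\rightarrow P(\bar z)
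\end{equation}
for each $P\in\tau$. Rules (\ref{eqn:hyp}) and (\ref{eqn:case}) are the two steps described above. Rule (\ref{eqn:out}) makes an atom true when it has been derived without assumptions.

\smallskip
Let $\Pi^{\bullet}=\Pi_1\cup\Pi_2\cup\Pi_3$. This is a normal program, computable from $\Pi$ in polynomial time. Its intensional predicates are $\pr{der}$ and those in $\tau$. Let $\pi$ be the set of its new symbols, all of which are predicates of arity at most two.

\begin{thm}\label{thm:main}
For every disjunctive program $\Pi$, the sentences $\SM(\Pi)$ and $\exists\pi\SM(\Pi^{\bullet})$ have the same infinite models. Moreover, every model of $\exists\pi\SM(\Pi^{\bullet})$, finite or infinite, is a model of $\SM(\Pi)$.
\end{thm}

For the proof, fix an $\upsilon(\Pi)$-structure $\A$. Let $G$ be the set of all ground $\tau$-atoms over $A$, and put
\[
M=\Ins(\A,\tau),\qquad\Theta=(\Pi^+)^{\A}.
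\]
A {\em coding} of $\A$ is an expansion $\B$ of $\A$ by the coding predicates such that $\B\models\Pi_1$. As $\pr{der}$ is never negated, the reduct of $\Pi_3$ does not depend on how $\pr{der}$ is interpreted. We may therefore write it as $\Pi_3^{\B}$. Let $L(\B)$ be its least model.

The first lemma turns minimality into entailment. The other two say that $\Pi_3$ is sound for this entailment under every coding, and complete under a suitable one.

\begin{lem}\label{lem:min}
Suppose $\A\models\Pi$. Then $M$ is a model of $\Theta$, and $\A$ is a stable model of $\Pi$ iff every model of $\Theta$ includes $M$.
\end{lem}

\begin{proof}
We have $\Theta=\Pi^{\A}\cup\{p\rightarrow\bot\mid p\in G-M\}$. So the models of $\Theta$ are the models of $\Pi^{\A}$ that are subsets of $M$. Apply Proposition~\ref{prop:reduct}(a).
\end{proof}

\begin{lem}\label{lem:sound}
If $\B$ is a coding of $\A$ and $N$ is a model of $\Theta$, then $L(\B)\cap G\subseteq N$.
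\end{lem}

\begin{proof}
Say that $u\in A$ {\em names} $p\in G$ if $\pr{name}(u,p)$ holds in $\B$. By (\ref{eqn:is}) and (\ref{eqn:arg}), an element names at most one atom. Let $U$ be the set of elements that name an atom of $N$. For $s\in A$, let $[s]$ be the set of all $u$ such that $\pr{in}(u,s)$ holds in $\B$. It suffices to show that
\[
J=N\cup\{\pr{der}(s,w)\mid s,w\in A,\text{ and }[s]\subseteq U\text{ implies }w\in U\}
\]
is a model of $\Pi_3^{\B}$, since then $L(\B)\subseteq J$. So take a rule of $\Pi_3^{\B}$ with its body in $J$, produced by an assignment $\alpha$. We use the same letters for variables and their values.

For (\ref{eqn:hyp}), we have $u\in[s]$, and so $\pr{der}(s,u)\in J$.

For (\ref{eqn:case}), assume $[s]\subseteq U$; we must show $w\in U$. Each $u_i$ lies in $U$ and names $\vartheta_i[\alpha]$, so each $\vartheta_i[\alpha]$ is in $N$. Since $\alpha$ satisfies $\beta$ and $N$ is a model of $\Theta$, there is a $j$ with $\zeta_j[\alpha]\in N$, and then $v_j\in U$. By (\ref{eqn:add}), $[t_j]\subseteq[s]\cup\{v_j\}\subseteq U$. As $\pr{der}(t_j,w)\in J$, we get $w\in U$.

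For (\ref{eqn:out}), we have $[s]=\emptyset$ by (\ref{eqn:empty}). Hence $\pr{der}(s,u)\in J$ gives $u\in U$. The head is the atom named by $u$, so it is in $N$.
\end{proof}

\begin{lem}\label{lem:complete}
If $\A$ is infinite, then it has a coding $\B$ such that $L(\B)$ contains every $p\in G$ that belongs to all models of $\Theta$.
\end{lem}

\begin{proof}
As $A$ is infinite and $\tau$ is finite, there is an injection $S\mapsto\code S$ from the finite sequences over $G$ into $A$. Write $\epsilon$ for the empty sequence and $Sp$ for $S$ followed by $p$, and regard an atom as a sequence of length one. Let $\B$ make exactly the following coding atoms true, where $S$ ranges over the sequences and $p=P(a_1,\dots,a_l)$ over $G$:
\begin{gather*}
\pr{is}_P(\code p),\qquad\pr{arg}_i(\code p,a_i)\text{ for }1\le i\le l,\qquad\pr{empty}(\code\epsilon),\\
\pr{rest}(\code{Sp},\code S),\qquad\pr{last}(\code{Sp},\code p),\qquad\pr{in}(\code p,\code S)\text{ if $p$ occurs in $S$}.
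\end{gather*}
By injectivity, $\pr{add}$ holds exactly for the triples $(\code S,\code p,\code{Sp})$, and (\ref{eqn:is})--(\ref{eqn:add}) are satisfied. So $\B$ is a coding, in which $\code p$ names $p$.

\smallskip
\noindent{\em Claim.} Let $\Delta\subseteq\Theta$ be finite, $S$ a finite sequence over $G$, and $p\in G$. If $p$ belongs to every model of $\Delta$ that contains the atoms of $S$, then $\pr{der}(\code S,\code p)\in L(\B)$.
\smallskip

We use induction on $|\Delta|$. If the atoms of $S$ form a model of $\Delta$, then $p$ occurs in $S$, and (\ref{eqn:hyp}) applies. Otherwise they violate some rule
\[
r\;=\;p_1\wedge\cdots\wedge p_m\rightarrow q_1\vee\cdots\vee q_n
\]
of $\Delta$, so every $p_i$ occurs in $S$. For each $j$, a model of $\Delta-\{r\}$ that contains the atoms of $Sq_j$ also satisfies $r$, and therefore contains $p$. The induction hypothesis gives $\pr{der}(\code{Sq_j},\code p)\in L(\B)$ for all $j$. Now take the rule of $\Pi^+$ and the assignment that produce $r$, and extend the assignment by
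\[
s=\code S,\quad w=\code p,\quad u_i=\code{p_i},\quad v_j=\code{q_j},\quad t_j=\code{Sq_j}.
\]
The resulting instance of (\ref{eqn:case}) puts $\pr{der}(\code S,\code p)$ in $L(\B)$. This includes the case $n=0$, and proves the claim.

\smallskip
Let $p$ belong to all models of $\Theta$. By compactness, it belongs to all models of some finite $\Delta\subseteq\Theta$. The claim gives $\pr{der}(\code\epsilon,\code p)\in L(\B)$, and (\ref{eqn:out}) gives $p\in L(\B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constraints of $\Pi^{\bullet}$ are those in $\Pi_1\cup\Pi_2$. They do not mention $\pr{der}$, so we are free to interpret it as $L(\B)$ prescribes. By Proposition~\ref{prop:reduct}(b), $\A$ is thus a model of $\exists\pi\SM(\Pi^{\bullet})$ iff
\begin{equation}\label{eqn:goal}
\A\models\Pi\quad\text{and}\quad L(\B)\cap G=M\text{ for some coding $\B$ of $\A$}.
\end{equation}

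``$\Longrightarrow$'': Let $\A$ be an infinite stable model of $\Pi$, and take $\B$ from Lemma~\ref{lem:complete}. Then $\A\models\Pi$, and by Lemma~\ref{lem:min}, $M$ is a model of $\Theta$ that is included in all its models. So $L(\B)\cap G\subseteq M$ by Lemma~\ref{lem:sound}, and $M\subseteq L(\B)$ by Lemma~\ref{lem:complete}. This is (\ref{eqn:goal}).

``$\Longleftarrow$'': Let $\A$, of any cardinality, satisfy (\ref{eqn:goal}). By Lemma~\ref{lem:sound}, every model of $\Theta$ includes $M$. By Lemma~\ref{lem:min}, $\A$ is a stable model of $\Pi$.
\end{proof}

\begin{exm}
Let $\Pi$ consist of the propositional rules $p\vee q$, $p\rightarrow q$ and $q\rightarrow p$, and use the coding of Lemma~\ref{lem:complete}. Rule (\ref{eqn:hyp}) yields $\pr{der}(\code p,\code p)$ and $\pr{der}(\code{qp},\code p)$. From the latter, the translation of $q\rightarrow p$ yields $\pr{der}(\code q,\code p)$. Both cases of $p\vee q$ are now settled, so its translation yields $\pr{der}(\code\epsilon,\code p)$, and (\ref{eqn:out}) yields $p$. The atom $q$ is obtained symmetrically.\hfill$\Box$
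\end{exm}

\begin{rem}\label{rem:choice}
The coding predicates are not intensional, which the definitions of~\cite{ZZ:14} permit. To make all auxiliary predicates intensional, add the rules $\neg X'(\bar z)\rightarrow X(\bar z)$ and $\neg X(\bar z)\rightarrow X'(\bar z)$ for each coding predicate $X$, with $X'$ new. These force $X'$ to be the complement of $X$ and supply the true $X$-atoms as facts of the reduct, so condition (\ref{eqn:goal}) is unchanged.
\end{rem}

Quantifying the auxiliary predicates of $\Pi$ on both sides of Theorem~\ref{thm:main} gives the following.

\begin{cor}
$\DLP\simeq_{\mathsf{INF}}\NLP$, and $\DLP_n\simeq_{\mathsf{INF}}\NLP_n$ for all $n\ge2$.
\end{cor}

\section{Arbitrary Structures}

We now apply the second statement of Theorem~\ref{thm:main} to reprove~\cite[Theorem 3]{ZZ:14}. Since $\Pi^{\bullet}$ has no spurious finite models, it does not have to be switched off on finite domains.

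\begin{thm}\label{thm:arb}
$\DLP\simeq\NLP$ holds if and only if $\DLP\simeq_{\mathsf{FIN}}\NLP$ does.
\end{thm}

We need only some elementary properties of normal programs.

\begin{lem}\label{lem:closure}
Up to equivalence, $\NLP$ is closed under conjunction and disjunction. It contains a sentence $\Phi_{\mathrm{fin}}$ that is true in exactly the finite structures.
\end{lem}

\begin{proof}
Consider sentences $\exists\sigma_i\SM(\Sigma_i)$ of $\NLP$, for $i=1,2$. We may assume that $\sigma_i$ contains all intensional predicates of $\Sigma_i$. Indeed, by Proposition~\ref{prop:reduct}(b), an intensional $P\notin\sigma_i$ can be replaced by a new auxiliary predicate $P'$ if we add two constraints saying that $P$ and $P'$ coincide. After renaming, we may also assume that no predicate of $\sigma_1$ occurs in $\Sigma_2$, and vice versa.

The reducts of $\Sigma_1$ and $\Sigma_2$ now use disjoint sets of atoms. By Proposition~\ref{prop:reduct}(a), $\exists\sigma_1\exists\sigma_2\SM(\Sigma_1\cup\Sigma_2)$ expresses the conjunction. For the disjunction, take in addition a new auxiliary proposition $q$, and add $q$ to every body in $\Sigma_1$ and $\neg q$ to every body in $\Sigma_2$. When $q$ is true, the reduct is that of $\Sigma_1$. Stability then means that $\SM(\Sigma_1)$ holds and that the intensional predicates of $\Sigma_2$ are empty. The latter can always be arranged, as these predicates are auxiliary and absent from $\Sigma_1$. The case where $q$ is false is symmetric.

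Finally, let $\Phi_{\mathrm{fin}}$ be $\exists F\exists T\,\SM(\Sigma)$, where $\Sigma$ consists of
\begin{align*}
F(x,y)&\rightarrow T(x,y), & F(x,y)\wedge F(x,z)\wedge\neg y=z&\rightarrow\bot,\\
T(x,y)\wedge F(y,z)&\rightarrow T(x,z), & \neg T(x,y)&\rightarrow\bot.
\end{align*}
By Proposition~\ref{prop:reduct}(b), it says that some partial function $F$ has transitive closure $A\times A$. If $A$ is finite, a cyclic permutation of $A$ is such a function. Conversely, the iterates of any element under such a function return to that element and cover $A$, so $A$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
An equivalence over all structures holds over the finite ones. For the converse, let $\Phi=\exists\sigma\SM(\Pi)$ be in $\DLP$, and let $\Psi\in\NLP$ be equivalent to it over finite structures. By Theorem~\ref{thm:main}, $\Phi^{\bullet}=\exists\sigma\exists\pi\SM(\Pi^{\bullet})$ implies $\Phi$ in every structure and is equivalent to it in the infinite ones. So $\Phi$ is equivalent to $\Phi^{\bullet}\vee(\Phi_{\mathrm{fin}}\wedge\Psi)$, and Lemma~\ref{lem:closure} applies.
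\end{proof}

\section{Conclusion and Related Work}

Over infinite structures, disjunction can be eliminated by checking the rules classically and deriving each true atom by cases. The closest work is that of Zhang and Zhang~\cite{ZZ:13a,ZZ:14,ZZ:17}. Both expressiveness results are theirs, and so is the idea of coding finite lists of ground atoms by elements of an infinite domain. The translation in~\cite{ZZ:14} has twenty-one rule schemes and five recursively defined auxiliary predicates. The one given here has eight schemes, or ten with Remark~\ref{rem:choice}, and one such predicate. The larger saving is in the proof, where Lemmas~\ref{lem:min}--\ref{lem:complete} replace the progression semantics, shifting, splitting and both simulation lemmas. We have not treated the arity separation over finite structures in~\cite{ZZ:14}, which is independent of the translation.

The logical ingredients of the proof are classical. Proposition~\ref{prop:reduct}(a) is also found in~\cite{ZZ:13b}. Lemma~\ref{lem:min} is the groundedness property of minimal models used by Niemel\"a~\cite{Niem:96}, applied to a reduct. Branching on the head of a violated rule is the method of the prover SATCHMO~\cite{MB:88}, later developed into hyper tableaux~\cite{BFN:96} and positive unit hyperresolution tableaux~\cite{BY:00}. The claim in Lemma~\ref{lem:complete} is a ground completeness argument of the usual kind for these calculi. Handling non-Horn clauses in a Horn-like way, by proving a goal under lists of case assumptions, also appears in the work of Plaisted~\cite{Plai:88}.

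For Herbrand structures with function symbols and under query equivalence, the equal expressiveness of disjunctive and normal programs was established earlier by Eiter and Gottlob~\cite{EG:97}, with the normal case due to Schlipf~\cite{Schl:95}. Their methods are recursion-theoretic. Zhou~\cite{Zhou:15} showed that first-order disjunctive programs are strictly more expressive than normal ones when auxiliary predicates are not allowed.

\begin{thebibliography}{99}

\bibitem{BFN:96}
P.~Baumgartner, U.~Furbach, and I.~Niemel\"a, \emph{Hyper tableaux}, Proceedings of JELIA, 1996, pp.~1--17.

\bibitem{BD:94}
R.~Ben-Eliyahu and R.~Dechter, \emph{Propositional semantics for disjunctive logic programs}, Annals of Mathematics and Artificial Intelligence \textbf{12} (1994), 53--87.

\bibitem{BY:00}
F.~Bry and A.~Yahya, \emph{Positive unit hyperresolution tableaux and their application to minimal model generation}, Journal of Automated Reasoning \textbf{25} (2000), 35--82.

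\bibitem{EG:97}
T.~Eiter and G.~Gottlob, \emph{Expressiveness of stable model semantics for disjunctive logic programs with functions}, The Journal of Logic Programming \textbf{33} (1997), 167--178.

\bibitem{FLL:11}
P.~Ferraris, J.~Lee, and V.~Lifschitz, \emph{Stable models and circumscription}, Artificial Intelligence \textbf{175} (2011), 236--263.

\bibitem{FLLP:09}
P.~Ferraris, J.~Lee, V.~Lifschitz, and R.~Palla, \emph{Symmetric splitting in the general theory of stable models}, Proceedings of IJCAI, 2009, pp.~797--803.

\bibitem{MB:88}
R.~Manthey and F.~Bry, \emph{SATCHMO: a theorem prover implemented in Prolog}, Proceedings of CADE, 1988, pp.~415--434.

\bibitem{Niem:96}
I.~Niemel\"a, \emph{A tableau calculus for minimal model reasoning}, Proceedings of TABLEAUX, 1996, pp.~278--294.

\bibitem{Plai:88}
D.~A. Plaisted, \emph{Non-Horn clause logic programming without contrapositives}, Journal of Automated Reasoning \textbf{4} (1988), 287--325.

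\bibitem{Schl:95}
J.~S. Schlipf, \emph{The expressive powers of the logic programming semantics}, Journal of Computer and System Sciences \textbf{51} (1995), 64--86.

\bibitem{ZZ:13a}
H.~Zhang and Y.~Zhang, \emph{Disjunctive logic programs versus normal logic programs}, arXiv:1304.0620, 2013.

\bibitem{ZZ:13b}
H.~Zhang and Y.~Zhang, \emph{First-order expressibility and boundedness of disjunctive logic programs}, Proceedings of IJCAI, 2013, pp.~1198--1204.

\bibitem{ZZ:14}
H.~Zhang and Y.~Zhang, \emph{Expressiveness of logic programs under general stable model semantics}, arXiv:1412.0773, 2014.

\bibitem{ZZ:17}
H.~Zhang and Y.~Zhang, \emph{Expressiveness of logic programs under the general stable model semantics}, ACM Transactions on Computational Logic \textbf{18} (2017), no.~2, doi:10.1145/3039244.

\bibitem{Zhou:15}
Y.~Zhou, \emph{First-order disjunctive logic programming vs normal logic programming}, Proceedings of IJCAI, 2015.

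\end{thebibliography}

\end{document}
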